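# Mixing Regret Bounds Like Priors

Claude

*Autonomous unpublished manuscript*

### Meta Learning without Joint Convexity

## Abstract

In Online Meta Learning, a learner solves $T$ tasks of $n$ rounds each and tries to match the best regret bound offered by a family of within-task algorithms. For exact Bayesian inference at a fixed temperature this is easy. A mixture of priors is a prior, and its regret bound is the **soft minimum** of the bounds of its components. **Generalized Variational Inference** comes with no such rule, and existing meta strategies compensate with structural assumptions such as joint convexity of the divergence. We ask whether the rule can be restored.

We show that it can, for all strongly convex divergences and, up to a small correction, for arbitrary algorithms. Competing with the best of $K$ variational guarantees costs $O(\sqrt n\log K)$, whatever the number of tasks. For $K$ black-box algorithms and convex Lipschitz losses it costs $O(\sqrt n\log K+\sqrt{T\log K})$, where standard aggregation pays $\sqrt{nT\log K}$. A third bound covers bounded non-convex losses. In each case the best guarantee enters with constant one, and the rate is optimal.

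Our strategies modify the feedback given to the within-task algorithms. For black boxes this is necessary: merely averaging their decisions can cost $\sqrt{nT}/4$.

# Chapter 1. Introduction

Most theoretical work on Meta Learning follows one plan. Each within-task algorithm $\theta$ has a regret bound $U_t(\theta)$ on task $t$, and a meta algorithm treats these bounds as losses. Khodak et al. (2019) formalised this plan, and Denevi et al. (2019) developed a primal-dual version. Meunier (2020) adapted the latter to learn the prior of Generalized Variational Inference (GVI). His Assumption 3 requires the divergence to be jointly convex in the parameters of the posterior and of the prior, which excludes the Kullback-Leibler divergence between Gaussians. Meunier and Alquier (2021) meet the same obstacle.

Exact Bayes needs no such assumption. On a finite set, the regret of Exponentially Weighted Aggregation (EWA) against $w$ is at most $U(\pi)=\tau\log(1/\pi(w))+\text{const}$, with $\tau$ of order $\sqrt n$. The mixture prior $\sum_\theta p(\theta)\pi_\theta$ therefore guarantees

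$$-\tau\log\sum_\theta p(\theta)\,e^{-U(\pi_\theta)/\tau}.\tag{1.1}$$

This computation breaks down when the temperatures differ, when the posterior is restricted to a variational family, or when the divergence changes. Our question is whether its conclusion survives:

*Given arbitrary algorithms with arbitrary regret bounds, is the soft minimum (1.1) still the regret bound of some algorithm?*

In the language of Vovk (1998), we ask whether regret bounds are **mixable** even though the losses are not. To our knowledge this has not been considered.

For a general family of $K$ algorithms, the best method we know of runs an expert algorithm over all $nT$ rounds, at a cost of order $\sqrt{nT\log K}$ (Cesa-Bianchi and Lugosi, 2006). Applying EWA between tasks, as in Alquier et al. (2017), also costs a factor $\sqrt T$. For Mirror Descent, Khodak et al. (2019) learn the starting point at a cost logarithmic in $T$. Their bounds grow to $T^{3/4}$, $T^{4/5}$ and $T^{7/8}$ when a scalar, diagonal or full step size is learnt as well. Denevi et al. (2020) update a bias inside the tasks and pay $\sqrt{nT}$.

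Three other lines of work are close in spirit.

- Riou et al. (2023) prove a fast meta rate for exact Gibbs posteriors on i.i.d. batch tasks, and ask about variational approximations. Our setting is online and adversarial, so we treat an analogue of their question.
- Cutkosky (2019) combines guarantees almost for free, provided that all algorithms have small regret against one common point.
- Even-Dar et al. (2008) and Sani et al. (2014) obtain constant regret against one fixed mixture of experts. By contrast, (1.1) involves all mixtures at once.

## 1.1 Notations and settings

At round $i$ of task $t$, the learner plays $x_{t,i}\in\mathcal W$ and then observes a loss $\ell_{t,i}$. At the end of the task, a comparator $w_t\in\mathcal W$ is fixed and known to the learner. We study

$$\mathcal R_{meta}=\sum_{t=1}^T\sum_{i=1}^n\big(\ell_{t,i}(x_{t,i})-\ell_{t,i}(w_t)\big).$$

Taking for $w_t$ a minimiser of the total loss of task $t$ gives the meta regret of Meunier (2020, eq. 1.2).

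The within-task algorithms are deterministic and indexed by a set $\Theta$ of cardinality $K\ge2$. They and their guarantees may depend on anything known before the task starts. We call

$$\mathcal R_{meta}-\min_{\theta\in\Theta}\sum_{t=1}^TU_t(\theta)$$

the **overhead**. Inside a task we drop the index $t$ and write $\mathcal R(w)=\sum_i(\ell_i(x_i)-\ell_i(w))$.

We consider three settings. In the first two, $\mathcal W\subset\mathbb R^d$ is convex and compact, with diameter $D>0$ for an arbitrary norm $\|\cdot\|$. The losses are convex, and the learner receives subgradients $g_i\in\partial\ell_i(x_i)$ with $\|g_i\|_*\le L$.

**Setting V (variational).** Algorithm $\theta$ is lazy Online Mirror Descent (OMD) with a lower semicontinuous regulariser $\psi_\theta:\mathcal W\to[0,\infty)$, which is 1-strongly convex for some norm $\|\cdot\|_\theta$. Its usual guarantee (Lemma A.1), evaluated at the learner's subgradients, is

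$$U(\theta)=\psi_\theta(w)+\frac12\sum_{i=1}^n\|g_i\|_{\theta,*}^2 .\tag{1.2}$$

For GVI, $w$ is the parameter of a distribution $q_w$, and $\psi_\theta(w)$ is a multiple of a divergence between $q_w$ and a prior. Nothing is assumed about the dependence on $\theta$.

**Setting L (Lipschitz black boxes).** Algorithm $\theta$ is arbitrary. We only know that on every sequence of $n$ convex $L$-Lipschitz losses, its regret against every $w$ is at most $U(\theta)=B_\theta(w)<\infty$. We fix a continuous $\chi:\mathcal W\to[0,R^2]$ that is 1-strongly convex for $\|\cdot\|$. In the Euclidean case one can take $R\le D$.

**Setting B (bounded black boxes).** The set $\mathcal W$ is arbitrary. The tasks $(\ell_1,\dots,\ell_n)$ belong to a class in which $|\ell_i(w)-\ell_i(w')|\le M$, and which is stable under multiplying each loss by its own weight in $[0,1]$. On this class, algorithm $\theta$ guarantees $U(\theta)=B_\theta(w)<\infty$. The learner may play a distribution on $\mathcal W$ and is charged its mean loss.

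## 1.2 Outline

Chapter 2 introduces the weights shared by our strategies. Chapter 3 treats GVI and Chapter 4 treats black boxes, with the results of Table 1.1. Chapter 5 proves the lower bounds.

Table 1.1: Overhead in the three settings, where $B$ is a known bound on $\min_\theta\sum_tU_t(\theta)$.

| Setting | Overhead |
|---|---|
| V | $8LD\sqrt n\log K$ |
| L | $36LD\sqrt n\log K+21LR\sqrt{T\log K}$ |
| B | $4M\sqrt n\log K+4\sqrt{MB\log K}$ |

The algorithms and the proofs of the upper bounds are written for $L=D=1$, or $M=1$. The general case follows by dividing the norm by $D$, and the losses and guarantees by $LD$, or by $M$.

# Chapter 2. Weights over the within-task algorithms

Aggregating algorithms has a cost that grows with their disagreement. Our plan is to pull each algorithm towards the others, which improves its guarantee by a term of the same size. The pull has a side effect that depends on the comparator, and the comparator is unknown during the task. In this chapter we build weights that absorb this side effect without observing it.

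## 2.1 Inside a task

Let $p$ be a positive probability on $\Theta$ and let $0<\eta\le1/(2\sqrt n)$. At round $i$ we hold weights $\nu_i$ and observe a function $r_i:\Theta\to[-1,1]$ with $\mathbb E_{\nu_i}r_i=0$. We set

$$\nu_1=p,\qquad\nu_{i+1}=\frac1{n+1}\,p+\frac n{n+1}\,\nu_i\,(1-\eta r_i).\tag{2.1}$$

Each $\nu_i$ is a positive probability. The rule is the Prod update of Cesa-Bianchi et al. (2007) followed by a Fixed Share step (Herbster and Warmuth, 1998). We use sharing to create negative terms in the regret bound.

**Lemma 2.1.** *For every probability $\rho$ on $\Theta$, every $\alpha\in[0,1/\sqrt n]$ and all functions $s_1,\dots,s_n:\Theta\to[-1,1]$,*

$$\mathbb E_\rho\sum_{i=1}^n\Big(-r_i+\alpha\,(s_i-\mathbb E_{\nu_i}s_i)\Big)\le\frac2\eta KL(\rho,p)+\eta\,\mathbb E_\rho\sum_{i=1}^n(r_i^2+s_i^2).$$

*Proof.* Write $k_i=KL(\rho,\nu_i)$ and $\tilde k_i=KL(\rho,\nu_i(1-\eta r_i))$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,

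$$\eta\,\mathbb E_\rho(-r_i-\eta r_i^2)\le\mathbb E_\rho\log(1-\eta r_i)=k_i-\tilde k_i .$$

Convexity of $KL(\rho,\cdot)$ gives $(n+1)k_{i+1}\le k_1+n\tilde k_i$, that is, $k_{i+1}-\tilde k_i\le(k_1-k_{i+1})/n$. As $\tilde k_n\ge0$,

$$\sum_{i=1}^n(k_i-\tilde k_i)\le k_1+\sum_{i=1}^{n-1}(k_{i+1}-\tilde k_i)\le2k_1-\frac1n\sum_{i=1}^nk_i .$$

Therefore

$$\mathbb E_\rho\sum_i(-r_i-\eta r_i^2)+\frac1{\eta n}\sum_ik_i\le\frac2\eta KL(\rho,p).\tag{2.2}$$

Let $y=\alpha\eta n\le1/2$. The Donsker-Varadhan inequality gives

$$k_i\ge\mathbb E_\rho\log(1+ys_i)-\log\mathbb E_{\nu_i}(1+ys_i)\ge y\,(\mathbb E_\rho s_i-\mathbb E_{\nu_i}s_i)-y^2\,\mathbb E_\rho s_i^2 .$$

Insert this in (2.2) and use $y^2/(\eta n)=\alpha^2\eta n\le\eta$. □

**Remark.** The update (2.1) never uses the functions $s_i$. They may be chosen after the task has ended.

## 2.2 From one task to the next

The next statement is the telescoping argument of the Aggregating Algorithm (Vovk, 1998).

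**Proposition 2.2.** *Suppose that for every positive $p$ we have a within-task strategy such that*

$$\mathcal R(w)\le\mathbb E_\rho V+\tau KL(\rho,p)\qquad\text{for all }w\text{ and }\rho,\tag{2.3}$$

*where $V:\Theta\to\mathbb R$ can be computed from the task and from $w$. Let $V_t$ be this function for task $t$ and comparator $w_t$. Run the strategy on task $t$ with $p_t$, where $p_1$ is uniform and $p_{t+1}\propto p_te^{-V_t/\tau}$. Then*

$$\mathcal R_{meta}\le\min_\theta\sum_{t=1}^TV_t(\theta)+\tau\log K.$$

*Proof.* With $\rho=p_{t+1}$, the right-hand side of (2.3) equals $-\tau\log\mathbb E_{p_t}e^{-V_t/\tau}$. These terms sum to $-\tau\log\mathbb E_{p_1}e^{-\sum_tV_t/\tau}$. Keep only the best $\theta$ in the expectation. □

The proof shows that (2.3) with $V=U$ yields the soft minimum (1.1).

## 2.3 The pull

Let $\mathcal W$ be convex with diameter 1. Given points $u^\theta\in\mathcal W$ and weights $\nu$, put $\bar u=\mathbb E_\nu u$ and $\delta^\theta=u^\theta-\bar u$. Let $j^\theta$ be a subgradient of $\frac12\|\cdot\|^2$ at $\delta^\theta$, so that $\|j^\theta\|_*=\|\delta^\theta\|$ and $\langle j^\theta,\delta^\theta\rangle=\|\delta^\theta\|^2$. We call

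$$b^\theta=j^\theta-\bar j,\qquad\bar j=\mathbb E_\nu j,$$

a **pull** for $(u,\nu)$. In the Euclidean case it is simply $b^\theta=u^\theta-\bar u$. From now on we often omit the superscript $\theta$.

**Lemma 2.3.** *For every $w\in\mathcal W$ there is a function $f$ on $\Theta$ such that $|f|\le2\|\delta\|$ and*

$$\langle b,u-w\rangle=\|\delta\|^2-(f-\mathbb E_\nu f).$$

*Proof.* Take $f=\langle j,w-\bar u\rangle+\langle\bar j,\delta\rangle$. The bound holds because $\|w-\bar u\|\le1$ and $\|\bar j\|_*\le1$. Since $\mathbb E_\nu\delta=0$, we have $f-\mathbb E_\nu f=\langle b,w-\bar u\rangle+\langle\bar j,\delta\rangle$. It remains to expand $\langle b,u-w\rangle=\langle j-\bar j,\delta\rangle-\langle b,w-\bar u\rangle$. □

# Chapter 3. Mixing Generalized Variational Inference

We now answer the question in Setting V. The strategy solves the $K$ linearised variational problems together, with a penalty on the dispersion of their solutions.

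## 3.1 Algorithm and regret bound

**Algorithm 1: Coupled GVI**

**Init:** $c=1/(2\sqrt n)$, $\eta=c/2$, $\nu_1=p$, $H_0^\theta=0$.

**Loop** for $i=1,\dots,n$:

1. Compute a minimiser $(z_i^\theta)_\theta\in\mathcal W^\Theta$ of
$$\sum_\theta\nu_i(\theta)\Big\{\psi_\theta(z^\theta)+\langle H_{i-1}^\theta,z^\theta\rangle+\frac c2\|z^\theta-\mathbb E_{\nu_i}z\|^2\Big\}.\tag{3.1}$$
2. Choose a pull $b_i$ for $(z_i,\nu_i)$ such that, for every $\theta$,
$$z_i^\theta=\operatorname*{argmin}_{z\in\mathcal W}\big\{\psi_\theta(z)+\langle H_{i-1}^\theta+cb_i^\theta,z\rangle\big\}.\tag{3.2}$$
3. Play $x_i=\mathbb E_{\nu_i}z_i$ and receive $g_i$.
4. Set $H_i^\theta=H_{i-1}^\theta+g_i+cb_i^\theta$. Apply (2.1) with $r_i(\theta)=\langle g_i,z_i^\theta-x_i\rangle$.

Let us check that the algorithm is well defined. Program (3.1) minimises a lower semicontinuous convex function on a compact set. Its penalty is finite everywhere, and its subgradients are the linear forms

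$$e\mapsto c\,\mathbb E_{\nu_i}\langle j,e-\mathbb E_{\nu_i}e\rangle=c\,\mathbb E_{\nu_i}\langle j-\bar j,e\rangle .$$

By the sum rule, and because all weights are positive, the optimality condition of (3.1) says exactly that (3.2) holds for some pull.

**Theorem 3.1** (Variational guarantees are mixable)**.** *In Setting V, Algorithm 1 satisfies, for all $w$ and $\rho$,*

$$\mathcal R(w)\le\mathbb E_\rho U+8LD\sqrt n\,KL(\rho,p).$$

*Combined with Proposition 2.2, it gives for every $T$*

$$\mathcal R_{meta}\le\min_\theta\sum_{t=1}^TU_t(\theta)+8LD\sqrt n\log K.$$

*Proof.* Fix $w$. By (3.2) and Lemma A.1, for every $\theta$,

$$\sum_i\langle g_i+cb_i,z_i-w\rangle\le U(\theta).$$

Let $\delta_i=z_i-x_i$ and $s_i=f_i/2$, with $f_i$ from Lemma 2.3. Then

$$\langle g_i+cb_i,z_i-w\rangle=\langle g_i,x_i-w\rangle+r_i+c\|\delta_i\|^2-2c\,(s_i-\mathbb E_{\nu_i}s_i).$$

By convexity of the losses, it follows that

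$$\mathcal R(w)\le U(\theta)+\sum_i\Big(-r_i+2c\,(s_i-\mathbb E_{\nu_i}s_i)-c\|\delta_i\|^2\Big).$$

We have $\mathbb E_{\nu_i}r_i=0$ and $|r_i|,|s_i|\le\|\delta_i\|\le1$, so that $\eta(r_i^2+s_i^2)\le c\|\delta_i\|^2$. Average over $\theta\sim\rho$ and apply Lemma 2.1 with $\alpha=2c$. The quadratic terms cancel, and $2/\eta=8\sqrt n$. □

**Comment on the bound.** The overhead depends neither on $T$ nor on the size or curvature of the regularisers. In the Euclidean case it is the price of $O(\log K)$ tasks learnt in isolation. The divergence itself may vary with $\theta$. For instance, on a simplex with the $\ell_1$ norm and loss vectors in $[0,1]^d$, one can choose among $K$ combinations of a positive prior, a temperature and a Kullback-Leibler or $\chi^2$ divergence for $16\sqrt n\log K$.

## 3.2 Parametric families and the Gaussian Mean Field setting

**Corollary 3.2.** *In Setting V, let $\Theta$ be any subset of the unit ball of a normed space of dimension $d_\Theta$, and suppose that every $U_t$ is $\Lambda$-Lipschitz. There is a strategy with overhead at most*

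$$LD\Big(1+8d_\Theta\sqrt n\,\log\big(1+2\Lambda T/(LD)\big)\Big).$$

*Proof.* The set $\Theta$ contains an $\varepsilon$-net of size at most $(1+2/\varepsilon)^{d_\Theta}$. Apply Theorem 3.1 to this net, with $\varepsilon=LD/(\Lambda T)$. □

This covers the case left aside in Chapter 4 of Meunier (2020). Let $w=(m,\sigma)$ range over a compact convex subset of $\mathbb R^d\times\mathbb R_{++}^d$, and let $q_w=\mathcal N(m,\operatorname{Diag}(\sigma^2))$. If $F$ is convex and $L$-Lipschitz for the Euclidean norm, then so is $\ell(w)=\mathbb E\,F(m+\sigma\odot\zeta)$, where $\zeta$ is a standard Gaussian vector. For $\theta=(\mu,v,\lambda)$, take

$$\psi_\theta(w)=\lambda\,KL\big(q_w,\mathcal N(\mu,\operatorname{Diag}v)\big)=\frac\lambda2\sum_{j=1}^d\Big(\frac{(m_j-\mu_j)^2+\sigma_j^2}{v_j}-1-\log\frac{\sigma_j^2}{v_j}\Big).$$

This function is not jointly convex, but it is 1-strongly convex in $w$ for $\|w\|_\theta^2=\lambda\sum_j(m_j^2+\sigma_j^2)/v_j$. On a compact box of parameters with $v_j,\lambda>0$, the guarantee (1.2) is $Cn$-Lipschitz in $\theta$, with $C$ independent of $n$ and $T$. The prior mean, the prior variances and the temperature are thus learnt with overhead $O(LDd\sqrt n\log(nT))$. The corollary applies equally when $(\mu,v,\lambda)$ is produced from a description of the task by a network that is Lipschitz in its weights.

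**Conclusion of the chapter.** Strong convexity of each divergence is enough for the Bayesian mixture rule to hold, at temperature $8LD\sqrt n$.

# Chapter 4. Mixing black boxes

Algorithm 1 used the structure of OMD to announce the pull before each round. A black box cannot receive this announcement, and its guarantee fails if the pull makes a gradient longer than $L$. This chapter gives two ways around the difficulty.

## 4.1 Convex Lipschitz losses

We shorten the gradient just enough to make room for the pull, and hand the remainder to an auxiliary learner.

**Algorithm 2: Coupled black boxes**

**Init:** $0<c\le1/(3\sqrt n)$, $\eta=c/6$, $\nu_1=p$. For each $\theta$, start black box $\theta$ and an auxiliary lazy OMD with regulariser $4c\chi$.

**Loop** for $i=1,\dots,n$:

1. Get $u_i^\theta$ from the black box and $y_i^\theta$ from its auxiliary learner.
2. Take a pull $b_i$ for $(u_i,\nu_i)$. Set $\beta_i=c\|b_i\|_*$ and $z_i=(1-\beta_i)u_i+\beta_iy_i$.
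3. Play $x_i=\mathbb E_{\nu_i}z_i$ and receive $g_i$.
4. Send the linear loss $h_i=(1-\beta_i)g_i+cb_i$ to the black box, and the linear loss $\beta_ig_i$ to the auxiliary learner.
5. Apply (2.1) with $r_i=\langle g_i,z_i-x_i\rangle$.

**Theorem 4.1.** *In Setting L, Algorithm 2 satisfies, for all $w$ and $\rho$,*

$$\mathcal R(w)\le\mathbb E_\rho B_\theta(w)+LD\Big(9c\,\frac{R^2}{D^2}+\frac{12}cKL(\rho,p)\Big).$$

*With Proposition 2.2 and $c=\min\{1/(3\sqrt n),\,(D/R)\sqrt{(\log K)/T}\}$, the overhead is at most*

$$36LD\sqrt n\log K+21LR\sqrt{T\log K}.$$

*Proof.* We have $\beta_i\le2c<1$, so $z_i\in\mathcal W$. Moreover $\|h_i\|_*\le1$, so the black box ensures $\sum_i\langle h_i,u_i-w\rangle\le B_\theta(w)$.

Let $\delta_i=u_i-\mathbb E_{\nu_i}u_i$. Then $\|b_i\|_*^2\le2\|\delta_i\|^2+2\mathbb E_{\nu_i}\|\delta_i\|^2$, and Lemma A.1 gives

$$\sum_i\langle\beta_ig_i,y_i-w\rangle\le4cR^2+\frac1{8c}\sum_i\beta_i^2\le4cR^2+\frac c4\sum_i\big(\|\delta_i\|^2+\mathbb E_{\nu_i}\|\delta_i\|^2\big).$$

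By the definitions of $z_i$ and $h_i$,

$$\langle g_i,x_i-w\rangle=-r_i+\langle h_i,u_i-w\rangle-c\langle b_i,u_i-w\rangle+\langle\beta_ig_i,y_i-w\rangle .$$

Take $f_i$ from Lemma 2.3 and set $s_i=\frac13\big(f_i-\frac14\|\delta_i\|^2\big)$, so that $|s_i|\le\|\delta_i\|$. Summing over $i$ yields

$$\mathcal R(w)\le B_\theta(w)+4cR^2+\sum_i\Big(-r_i+3c\,(s_i-\mathbb E_{\nu_i}s_i)-\frac c2\|\delta_i\|^2\Big).$$

The function $r_i$ is centred under $\nu_i$ and bounded by 1. Since $\|z_i-u_i\|\le2c$, we also have $|r_i|\le\|\delta_i\|+4c$. Hence

$$\eta(r_i^2+s_i^2)\le\frac c2\|\delta_i\|^2+\frac{16}3c^3 .$$

Lemma 2.1 with $\alpha=3c$, together with $c^2n\le1/9$, now gives

$$\mathcal R(w)\le\mathbb E_\rho B_\theta(w)+4cR^2+\frac{16}{27}c+\frac{12}cKL(\rho,p).$$

Strong convexity of $\chi$ at the midpoint of a diameter shows that $R^2\ge1/8$. Thus $\frac{16}{27}c\le5cR^2$, which proves the first claim. By Proposition 2.2 the overhead is at most $9cR^2T+(12/c)\log K$, and the choice of $c$ gives the second claim. □

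**Comment on the bound.** The term that grows with $T$ does not depend on the length of the tasks. The theorem also says something about a single task. For fixed $L,D,R$, the soft minimum of any regret bounds at temperature $36LD\sqrt n$ is a regret bound, up to an additive $O(1/\sqrt n)$.

## 4.2 Bounded losses

Without geometry there is no direction in which to pull. We give each algorithm more weight on the rounds where it does worse than the ensemble. For linear losses this resembles the surrogate gradients of MetaGrad (van Erven and Koolen, 2016).

**Algorithm 3: Reweighted black boxes**

**Init:** $0<c\le1/\sqrt n$, $\eta=c/2$, $\nu_1=p$.

**Loop** for $i=1,\dots,n$:

1. Get $u_i^\theta$ from each black box, and play $u_i^\theta$ with probability $\nu_i(\theta)$.
2. Observe $\ell_i$. Set $\hat\ell_i=\mathbb E_{\nu_i}\ell_i(u_i)$ and $r_i=\ell_i(u_i)-\hat\ell_i$.
3. Send the loss $\frac{1+cr_i(\theta)}{1+c}\,\ell_i$ to black box $\theta$, and apply (2.1).

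**Theorem 4.2.** *In Setting B, Algorithm 3 satisfies, for all $w$ and $\rho$,*

$$\mathcal R(w)\le(1+c)\,\mathbb E_\rho B_\theta(w)+\frac{4M}cKL(\rho,p).$$

*Suppose that $\min_\theta\sum_tU_t(\theta)\le B$ for a known $B>0$. With Proposition 2.2 and $c=\min\{1/\sqrt n,\,2\sqrt{M(\log K)/B}\}$, the overhead is at most*

$$4M\sqrt n\log K+4\sqrt{MB\log K}.$$

*Proof.* Let $e_i=\hat\ell_i-\ell_i(w)\in[-1,1]$. The weights of step 3 lie in $[0,1]$, so the guarantee of black box $\theta$ applies and reads

$$\sum_i(1+cr_i)(r_i+e_i)\le(1+c)B_\theta(w).$$

With $s_i=-e_ir_i$, this is

$$\mathcal R(w)=\sum_ie_i\le(1+c)B_\theta(w)+\sum_i(-r_i+cs_i-cr_i^2).$$

Here $\mathbb E_{\nu_i}s_i=0$ and $\eta(r_i^2+s_i^2)\le cr_i^2$. Lemma 2.1 with $\alpha=c$ proves the first claim. Proposition 2.2 with $V=(1+c)U$ then bounds the overhead by $cB+(4/c)\log K$, and the choice of $c$ concludes. □

**Conclusion of the chapter.** Up to a small correction, the mixture rule holds for all regret bounds. Even with non-convex losses, guarantees of order $\sqrt n$ per task are learnt with overhead $O(\sqrt n\log K+n^{1/4}\sqrt{T\log K})$.

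# Chapter 5. Lower bounds

We first show that every term of Table 1.1 is needed. We then explain why the usual approaches cannot reach these rates.

The tasks below are random and independent of the learner, so each bound also holds on some fixed sequence of tasks. The comparator $w_t$ is always the unique minimiser of its task. We write $Z_m$ for a sum of $m$ independent uniform signs, and we use $\mathbb E|Z_m|\ge\sqrt{m/2}$ (Szarek, 1976). A **random round** has loss $x\mapsto-\xi x$, where $\xi$ is a fresh uniform sign. On such a round every learner has expected loss zero.

## 5.1 Optimality of the rates

**Theorem 5.1.** *Let $n$ be odd and $K=2^k$ with $1\le k\le T$. In each case below, there is a family on which every meta strategy has expected overhead at least the stated amount.*

1. *$\frac12k\sqrt n$ in each of Settings V, L and B, with $\mathcal W=[-1,1]$ and $L=1$, or $M=2$.*
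2. *$\frac12\sqrt{kT}$ in Setting L, with $\mathcal W=[-1,1]$ and $L=1$.*
3. *$\frac12\sqrt{kB}$ in Setting B, with $M=2$ and $B=mT$, for any $m\in\{1,\dots,n\}$.*

*Proof.* Take $\Theta=\{-1,1\}^k$.

(1) Let $\gamma=1/(4T\sqrt n)$. For $t\le k$, use $n$ random rounds and $\psi_\theta(w)=(w-\theta_t)^2/(2\gamma)$. For $t>k$, use the loss $-x$ in every round and $\psi_\theta(w)=(w-1)^2/(2\gamma)$. The guarantee $\psi_\theta(w)+\gamma n/2$ is valid in all three settings.

Choosing $\theta_t=w_t$ for $t\le k$ gives $\sum_tU_t(\theta)=\sqrt n/8$. The expected meta regret is at least $k\,\mathbb E|Z_n|\ge k\sqrt{n/2}$. The difference exceeds $k\sqrt n/2$.

(2) Split the tasks into $k$ blocks, each of size at least $T/(2k)$. All rounds are random. On block $l$, algorithm $\theta$ is that of Lemma A.2, with horizon $n$ and threshold $\theta_l$. As $Z_n$ is odd and symmetric, $\mathbb E|Z_n\pm1|=\mathbb E|Z_n|$. The guarantee is therefore $\mathbb E|Z_n|+\theta_lw$.

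Every learner has expected meta regret $T\,\mathbb E|Z_n|$, and the $w_t$ are independent uniform signs. The expected overhead is

$$\sum_{l=1}^k\mathbb E\Big|\sum_{t\in\text{block }l}w_t\Big|\ge k\sqrt{\frac T{4k}}.$$

(3) Let $\mathcal W=[-1,1]^m$. The admissible tasks have $\ell_i(w)=-\xi_iw^{(i)}$ with $|\xi_i|\le1$ for $i\le m$, and $\ell_i=0$ afterwards. On block $l$, algorithm $\theta$ always plays $\theta_l(1,\dots,1)$, which guarantees $m-\theta_l\sum_iw^{(i)}$.

Draw all the $\xi$ as independent uniform signs. The expected meta regret is $mT$, while

$$\min_\theta\sum_tU_t(\theta)=mT-\sum_{l=1}^k\Big|\sum_{t\in\text{block }l}\ \sum_{i\le m}\xi_{t,i}\Big|\le B .$$

The expected overhead is thus at least $k\sqrt{mT/(4k)}$. □

**Remark.** These families may change from task to task, as our upper bounds allow. We do not claim that the dependence on $K$ is optimal for families that stay fixed.

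## 5.2 Averaging is not enough

Call a meta strategy **passive** if each of its decisions lies in the convex hull of the decisions that the within-task algorithms make on the true losses. This includes selecting one algorithm before each task, possibly at random. It also includes running any expert algorithm on top of them.

**Theorem 5.2.** *Let $n\ge300$. In Setting L with $\mathcal W=[-1,1]$ and $L=1$, there are two fixed algorithms, with guarantees at most $5\sqrt n$, on which every passive strategy has expected overhead at least $\sqrt{nT}/4$.*

On the same pair, Theorem 4.1 gives $O(\sqrt n+\sqrt T)$.

*Proof.* Put $a=\sqrt n$, $m=\lfloor n/2\rfloor$ and $N=\lceil3a\rceil$. Since $n\ge300$, we have $n-m-2N\ge2a$. We build two algorithms that use up all the slack in their guarantees.

*The algorithms.* For $\theta=\pm1$, algorithm $\theta$ first runs Lemma A.2 for $m$ rounds with threshold $\theta a$. With the notation of that lemma, let $v$ be the projection of $S/a$ on $[-1,1]$, and let $\kappa=a(1-v^2)$. Considering the cases $|S|\le a$ and $|S|>a$ separately, we find for both values of $\theta$ that

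$$\Delta_{\theta a}(v)=\kappa,\qquad\Delta_{\theta a}(w)\ge\kappa-2a|w-v|.\tag{5.1}$$

Choose $v'\in[-1,1]$ with $|v'-v|=(2a+\kappa)/N\le1$, by a rule that does not depend on $\theta$.

During rounds $m+1,\dots,n-N$, the algorithm plays $v$ as long as the loss is $|\cdot-v|$. If another loss appears, it runs projected gradient descent from that round until the end, started at $v$ with step $2/\sqrt n$. Otherwise it plays $v'$ in the last $N$ rounds.

*Their guarantees.* If the algorithm switches to gradient descent, its regret after round $m$ is at most $2a$. If it does not, this regret is at most

$$-(n-m-N)|w-v|+N|v'-w|\le2a+\kappa-2a|w-v|\le2a+\Delta_{\theta a}(w).$$

In both cases, Lemma A.2 shows that the total regret is at most

$$B_\theta(w)=\mathbb E|Z_m-a|+2a+\theta aw\le5\sqrt n .$$

*The tasks.* Each task has $m$ random rounds, followed by $n-m$ copies of $|\cdot-v|$. Its unique minimiser is $v$. By (5.1) and the equality case of Lemma A.2, algorithm $\theta$ has regret exactly $B_\theta(v)$.

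A passive strategy has expected loss zero in the first $m$ rounds, as do both algorithms. Afterwards the two algorithms agree, so it must copy them. As $v$ is symmetric, its expected regret per task is $\mathbb E|Z_m-a|+2a$. Its expected overhead is therefore $a\,\mathbb E|\sum_tv_t|$.

Write each $v_t$ as $|v_t|$ times an independent uniform sign, and apply Jensen's inequality given the signs. With $\min(y,a)\ge y-y^2/(4a)$, we obtain

$$a\,\mathbb E\Big|\sum_tv_t\Big|\ge\mathbb E\min(|Z_m|,a)\sqrt{\frac T2}\ge\Big(\frac{\sqrt{n-1}}2-\frac{\sqrt n}8\Big)\sqrt{\frac T2}\ge\frac{\sqrt{nT}}4 .\qquad\square$$

## 5.3 The regularised meta loss is not mixable

Denevi et al. (2019) and Meunier (2020) reach the meta regret through a surrogate in which the comparator is re-optimised for each $\theta$. In our notation, and including the gradient term, it is

$$\mathcal L_t(\theta)=\min_{w\in\mathcal W}\Big\{\sum_i\ell_{t,i}(w)+\psi_\theta(w)\Big\}+\frac12\sum_i\|g_{t,i}\|_{\theta,*}^2 .$$

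Competing with this surrogate is strictly harder than competing with $U_t$.

**Proposition 5.3.** *On $[-1,1]$, let $\psi_\theta(w)=n(w-\theta/2)^2$ for $\theta=\pm1$, and let all rounds be random. Every meta strategy satisfies*

$$\mathbb E\Big[\sum_{t,i}\ell_{t,i}(x_{t,i})-\min_\theta\sum_t\mathcal L_t(\theta)\Big]\ge\sqrt{nT/8}.$$

*Proof.* Here $\|g\|_{\theta,*}^2=g^2/(2n)$. Let $S_t$ be the sum of the signs of task $t$. The minimum over $w$ is reached at $\theta/2+S_t/(2n)\in[-1,1]$, so

$$\mathcal L_t(\theta)=-\frac{\theta S_t}2-\frac{S_t^2}{4n}+\frac14 .$$

Since $\mathbb ES_t^2=n$, the expectation in the statement equals $\frac12\mathbb E|Z_{nT}|$. □

# Chapter 6. Conclusion

We asked whether regret bounds can be mixed in the way priors can. They can be mixed exactly for GVI with any strongly convex divergences, and almost exactly for arbitrary algorithms. Joint convexity is therefore not needed for a small meta regret. The fast rates come from letting the within-task algorithms interact, and from judging their guarantees at one common comparator per task.

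Two questions remain. Our strategies run $K$ algorithms in parallel, so Corollary 3.2 takes time exponential in $d_\Theta$, and it would be useful to know which non-convex families admit an efficient version. We also use full information at both levels, and we do not know whether regret bounds remain mixable under bandit feedback.

# Appendix A. Technical Results

Both lemmas are known, and we prove them in the form used above. The first is the optimistic analysis of Rakhlin and Sridharan (2013). With $o_i=0$ it is the regret bound of lazy OMD.

**Lemma A.1.** *Let $\psi:\mathcal W\to[0,\infty)$ be lower semicontinuous and 1-strongly convex for a norm $|\cdot|$. Given vectors $g_i,o_i$, let $H_i=\sum_{l\le i}(g_l+o_l)$, and let $z_i$ minimise $\psi+\langle H_{i-1}+o_i,\cdot\rangle$ on $\mathcal W$. Then, for every $w\in\mathcal W$,*

$$\sum_{i=1}^n\langle g_i+o_i,z_i-w\rangle\le\psi(w)+\frac12\sum_{i=1}^n|g_i|_*^2 .$$

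*Proof.* Let $F_i=\min_{\mathcal W}\{\psi+\langle H_i,\cdot\rangle\}$. By strong convexity at the minimiser $z_i$, for every $z\in\mathcal W$,

$$\begin{aligned}\psi(z)+\langle H_i,z\rangle&\ge\psi(z_i)+\langle H_i,z_i\rangle+\langle g_i,z-z_i\rangle+\tfrac12|z-z_i|^2\\&\ge F_{i-1}+\langle g_i+o_i,z_i\rangle-\tfrac12|g_i|_*^2 .\end{aligned}$$

Minimise over $z$ and sum over $i$. Conclude with $F_0\ge0$ and $F_n\le\psi(w)+\langle H_n,w\rangle$. □

The second lemma is an instance of the construction of Cover (1965).

**Lemma A.2.** *For every horizon $m$ and threshold $a\in\mathbb R$, there is an algorithm for convex 1-Lipschitz losses on $[-1,1]$ such that, for all $w\in[-1,1]$,*

$$\mathcal R(w)\le\mathbb E|Z_m-a|+aw-\Delta_a(w),\qquad\Delta_a(w)=|S-a|-w(S-a)\ge0,$$

*where $S=-\sum_ig_i$. Equality holds if every loss is $x\mapsto\pm x$.*

*Proof.* Let $\xi_i=-g_i$, $S_i=\sum_{l\le i}\xi_l$ and $\Phi_i(s)=\mathbb E|s+Z_{m-i}-a|$. Play

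$$x_i=\tfrac12\big(\Phi_i(S_{i-1}+1)-\Phi_i(S_{i-1}-1)\big),$$

which lies in $[-1,1]$ because $\Phi_i$ is 1-Lipschitz. Convexity of $\Phi_i$ gives $\Phi_i(S_i)\le\Phi_{i-1}(S_{i-1})+\xi_ix_i$, with equality when $\xi_i=\pm1$. Summing over $i$,

$$\sum_i\xi_ix_i\ge|S-a|-\mathbb E|Z_m-a| .$$

It remains to use $\mathcal R(w)\le wS-\sum_i\xi_ix_i$, which is an equality for linear losses. □
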